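\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{booktabs}

\title{DRESS and the CFI Staircase: The Exact Deletion Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CFI}{\operatorname{CFI}}
\newcommand{\fp}{\operatorname{fp}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\del}{\operatorname{del}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\maketitle

\begin{abstract}
$\Delta^k$-DRESS describes a graph by the fixed points of a parameter-free nonlinear iteration on its $k$-vertex-deleted subgraphs. Castrillo Velilla stated that it distinguishes the Cai--F\"urer--Immerman pair over $K_{k+3}$ and that, under a conjecture, it is at least as strong as $(k+2)$-WL. Both arguments rest on a comparison between DRESS and WL that is false.

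We analyse the fixed point itself and prove the following. (i) For all sufficiently large $n$, the least depth that distinguishes the CFI pair over $K_n$ is exactly $k=n-3$, and the separating values differ by only $2^{-k^2+O(k)}$. (ii) For every $n$, all smaller depths fail. More generally, over any connected base graph of minimum degree at least two, the depth lies between the vertex-deletion distance to a $K_4$-free chordal graph and the number of base vertices. We also show that $\Delta^k$-DRESS is strictly weaker than $(k+2)$-WL for every $k$, and that the WL-Deck Separation conjecture fails at every level.
\end{abstract}

\section{Introduction}

\subsection{Background: DRESS and Vertex Deletion}

DRESS \cite{clg,dress} repeatedly updates a real number on each edge of a graph and returns the sorted vector of limits. $\Delta^k$-DRESS returns the multiset of these vectors over all \emph{cards} $G\setminus S$ with $|S|=k$. The natural scale for its strength is the Weisfeiler--Leman (WL) hierarchy, whose levels are separated by the Cai--F\"urer--Immerman (CFI) graphs \cite{cfi}.

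Lower bounds on the strength of a graph neural network usually choose the weights so that aggregation is injective. DRESS has no weights to choose. To prove that it separates two graphs with the same number of edges, one must show that particular solutions of two nonlinear systems differ.

\subsection{Earlier Evidence and Claims}

The experiments in \cite{dress} indicate that, for $k\le3$, depth $k$ distinguishes the CFI pair over $K_{k+3}$ and not the pair over $K_{k+4}$. The CFI Staircase Theorem of \cite[Theorem 11]{source} asserts the first half of this pattern for all $k$. The second half is left as an observation. The same paper derives $\Delta^k$-DRESS $\ge(k+2)$-WL from a conjecture called WL-Deck Separation \cite[Conjecture 5 and Theorem 6]{source}. The later study \cite{bench} adds experiments and treats this dominance as open.

Both proofs in \cite{source} start from the statement that DRESS is at least as strong as $2$-WL. However, $2$-WL distinguishes $C_8$ from $2C_4$, and DRESS has the value $\sqrt2$ on every edge of both. The inductive step for the staircase assumes $\Delta^{k-1}$-DRESS $\ge(k+1)$-WL, which fails for every $k$ (Theorem~\ref{thm:wl}). Thus neither half of the staircase had been established in general, and we use no result of \cite{source}.

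\subsection{Our Contribution}

Let $\depth(B)$ be the least $k$ for which $\Delta^k$-DRESS distinguishes the CFI pair over the base graph $B$.

\begin{enumerate}
\item \textbf{(Exact staircase.)} For all sufficiently large $n$ we have $\depth(K_n)=n-3$. At this depth $k$, two explicit cards have smallest values differing by $2^{-k^2}(2\mathrm e\rho+o(1))^{-k}$, where $\rho\approx0.346$. All cards can be matched to within $2^{-k^2+O(k)}$ (Theorem~\ref{thm:main}).
\item \textbf{(All base graphs.)} Let $\del(B)$ be the least number of vertices whose removal makes $B$ chordal and $K_4$-free. Then $\del(B)\le\depth(B)\le|V(B)|$ (Theorem~\ref{thm:general}). In particular, $\Delta^k$-DRESS fails over $K_n$ whenever $n\ge k+4$.
\item \textbf{(WL hierarchy.)} $\Delta^k$-DRESS is at most as strong as $(k+2)$-WL, and it misses a pair on at most $12(k+1)$ vertices that $2$-WL distinguishes. WL-Deck Separation is false at every level (Theorem~\ref{thm:wl}).
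\end{enumerate}

The first result is the main one. Its proof is asymptotic, and we do not compute the size from which it applies. For the finitely many remaining $n$ we prove only $n-3\le\depth(K_n)\le n$. The third result is a short by-product, close to known facts about individualization \cite{qian,rs,rss}.

\section{Preliminaries}

\subsection{DRESS and \texorpdfstring{$\Delta^k$}{Delta-k}-DRESS}

With the loop values $d_{uu}=2$ written out, the DRESS update for a graph with adjacency matrix $A$ is
\begin{equation}\label{eq:F}
F(d)_{uv}=\frac{4+2d_{uv}+\sum_x\mu_xA(u,x)A(v,x)(d_{ux}+d_{vx})}{\sqrt{s_us_v}},
\qquad s_u=2+\sum_x\mu_xA(u,x)d_{ux},
\end{equation}
where $\mu\equiv1$. Taking $\mu$ to be the indicator of $V\setminus S$ gives the update of $G\setminus S$ on the edges of that card. A term with a zero factor of $A$ is read as zero.

\begin{definition}
Let $\fp(G)$ be the sorted vector of limits of the iteration on $E(G)$, started from $d\equiv1$. The $\Delta^k$-DRESS fingerprint of $G$ is the multiset $\{\!\{\fp(G\setminus S):|S|=k\}\!\}$.
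\end{definition}

We do not need the general convergence claim of \cite{dress}; if a limit does not exist, take the upper limit. Our equalities hold at every iteration, and we prove convergence wherever we estimate a value.

\subsection{CFI Graphs}

We use the version without edge vertices \cite{furer,roberson}, as does \cite{source}. A \emph{base graph} $B$ is connected and has minimum degree at least two. The \emph{gadget} $\Gamma_i$ of $i\in V(B)$ consists of the vectors $u=(u_j)_{j\in N_B(i)}$ with entries $\pm1$ and product $1$. Let $V$ be the disjoint union of the gadgets, and write $\pi(u)=i$ for $u\in\Gamma_i$. We often use \emph{orthogonality}: the product of a nonempty proper subset of the coordinates sums to zero over a gadget.

For $\eta\in\{0,\pm1\}^{E(B)}$ put
\[
A_\eta(u,v)=\tfrac12(1+\eta_{ij}u_jv_i)\qquad(u\in\Gamma_i,\ v\in\Gamma_j,\ ij\in E(B)),
\]
and $A_\eta(u,v)=0$ for all other pairs. If $\eta$ has no zero entry, this defines a graph $G_\eta$. The \emph{CFI pair} consists of $\CFI(B)$, where $\eta\equiv1$, and $\CFI'(B)$, where exactly one edge, the \emph{twist}, has sign $-1$. For every $\eta$ we regard \eqref{eq:F} as a map on symmetric functions $d$ defined on all pairs $u,v$ with $\pi(u)\pi(v)\in E(B)$. Values on non-edges do not affect values on edges.

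Two operations will be used.
\begin{itemize}
\item \emph{Switching at $i$} negates an even set of coordinates on $\Gamma_i$, together with the signs of the corresponding base edges. This is a gadget-preserving isomorphism. Since $B$ is connected, switchings relate any two sign vectors with the same product. In particular, the twist can be placed anywhere.
\item \emph{Flipping} a triangle of $B$ negates the coordinates of its three edges at both ends. This is an automorphism of every $A_\eta$.
\end{itemize}

\subsection{The WL Hierarchy}

We number the levels so that $1$-WL is colour refinement and the pair over $K_n$ requires $(n-1)$-WL. Two graphs are $j$-WL-equivalent if and only if Duplicator wins the bijective game with $j+1$ pebble pairs \cite{cfi,hella}. Equivalent graphs receive equally many homomorphisms from each graph of treewidth at most $j$ \cite{dvorak}, whereas $\CFI(B)$ and $\CFI'(B)$ receive different numbers from $B$ \cite[Section 3]{roberson}. Hence $j$-WL distinguishes the pair over any base graph of treewidth at most $j$.

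\section{Deletion Depth over an Arbitrary Base Graph}

\begin{lemma}[Averaging]\label{lem:avg}
Let $I\subseteq V(B)$, and suppose that $B\setminus I$ contains a $K_4$ or an induced cycle of length at least four. Then the $k$-sets that meet exactly the gadgets indexed by $I$ contribute the same multiset to the fingerprints of $\CFI(B)$ and $\CFI'(B)$.
\end{lemma}

\begin{proof}
Let $Z$ be the clique or cycle, place the twist in $Z$, and fix one of the $k$-sets $S$. Let $\eta$ be the sign vector of either graph. Replacing its entries on $E(Z)$ by $0$ gives a vector $\eta^0$ that is the same for both. Put two vertices in one class if they lie in the same gadget and agree in all coordinates outside $E(Z)$. Call $d$ \emph{blind} if $d_{uv}$ depends only on the classes of $u$ and $v$. The update for $\eta^0$ preserves blindness.

On blind functions, the updates for $\eta$ and $\eta^0$ agree. To see this, expand the factors $A_\eta$ in \eqref{eq:F} and sum over one class of vertices $x\in\Gamma_l$, where $l\in V(Z)$. The class misses $S$, and its $Z$-coordinates range over all sign vectors with a prescribed product. Each term that is absent for $\eta^0$ is a constant multiple of a $Z$-coordinate $x_i$, or of a product $x_ix_j$ of two $Z$-coordinates with $ij\in E(B)$. Terms of the first kind sum to zero, since $l$ has degree at least two in $Z$. Terms of the second kind do not occur if $Z$ is the cycle. They sum to zero if $Z=K_4$, since $l$ then has degree three in $Z$.

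So both cards have the same blind iterates. They also have equally many edges between any two classes, again because a single $Z$-coordinate sums to zero over a class. Their sorted vectors are therefore equal.
\end{proof}

\begin{theorem}[General Bounds]\label{thm:general}
Let $B$ be a base graph with $n$ vertices, whose CFI graphs have $N$ vertices. Then $\Delta^k$-DRESS fails on the CFI pair for all $k<\del(B)$, and it distinguishes the pair for $k=n,n+2,\dots,N-n$. In particular,
\[
\del(B)\le\depth(B)\le n.
\]
\end{theorem}

\begin{proof}
If $k<\del(B)$, then Lemma~\ref{lem:avg} covers all $k$-sets.

For the second claim we count the vectors of odd length, that is, the cards with an odd number of edges. Consider the cards that keep $n_i$ vertices of $\Gamma_i$ for each $i$. In one such card, let $x_{ij}$ count the kept vertices $u\in\Gamma_i$ with $u_j=-1$. If $\eta_{ij}=1$, the number of edges over $ij$ is
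\[
x_{ij}x_{ji}+(n_i-x_{ij})(n_j-x_{ji}).
\]
If $\eta_{ij}=-1$, it is $n_in_j$ minus this number.

If some $n_i$ is even, place the twist on an edge at $i$. It changes no parity, so these cards contribute equally to the two counts. If all $n_i$ are odd, the card of $\CFI(B)$ has
\[
\sum_{ij\in E(B)}(1+x_{ij}+x_{ji})\equiv|E(B)|\pmod2
\]
edges, because every vertex has an even number of negative coordinates. The card of $\CFI'(B)$ has the opposite parity. The counts therefore differ whenever some card has all $n_i$ odd. Gadgets have even size, so this happens for the stated values of $k$.
\end{proof}

We have $\del(K_n)=n-3$. The original construction of \cite{cfi}, without colours, is the one above applied after subdividing every base edge twice. In that case $\del$ is the feedback vertex number. The original graphs over $K_n$ thus need depth at least $n-2$, so the staircase depends on which version of the construction is used.

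\section{Position in the Weisfeiler--Leman Hierarchy}

WL-Deck Separation asserts that, if $(j+1)$-WL distinguishes two graphs of equal order, then the multisets of $j$-WL classes of their one-vertex-deleted cards differ.

\begin{theorem}\label{thm:wl}
Let $k\ge0$ and $j\ge1$.
\begin{enumerate}
\item[(a)] Any two $(k+2)$-WL-equivalent graphs have the same $\Delta^k$-DRESS fingerprint.
\item[(b)] Some pair of graphs on at most $12(k+1)$ vertices is distinguished by $2$-WL and by none of $\Delta^0$-DRESS, \dots, $\Delta^k$-DRESS.
\item[(c)] WL-Deck Separation fails at level $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Duplicator's first $k$ moves in the $(k+3)$-pebble game give a bijection between the $k$-tuples of distinct vertices of the two graphs. Her later bijections respect these pebbles, so she wins the $3$-pebble game on corresponding cards. By induction, the value of an edge at each iteration of \eqref{eq:F} is determined by its stable $2$-WL colour. Corresponding cards thus have equal vectors, and each $k$-set has been counted $k!$ times.

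(b) Join $k+1$ disjoint $4$-cycles in a chain by bridges, keeping all degrees at most three. This base graph has treewidth two and $\del=k+1$, and each cycle contributes at most $12$ vertices to the CFI graphs. Apply Theorem~\ref{thm:general}.

(c) Let $B$ consist of two copies of $K_{j+2}$ joined by an edge. It has treewidth $j+1$, so $(j+1)$-WL distinguishes its CFI pair. Fix a gadget, and place the twist in the copy $K$ to which that gadget does not belong. It suffices to show that, for each vertex $w$ of the gadget, Duplicator wins the $(j+1)$-pebble game on the two cards obtained by deleting $w$.

She maintains a gadget-preserving bijection that respects the pebbles and is the identity outside the gadgets of $K$. It preserves adjacency and non-adjacency except over one edge of $K$, where it exchanges them, and one end $a$ of that edge has an unpebbled gadget. She starts with the identity. When Spoiler lifts a pebble, at most $j$ gadgets are pebbled, so a second vertex $b$ of $K$ has an unpebbled gadget. She switches at $a$ to move the exceptional edge to $ab$ and plays the resulting bijection. After the pebble is placed, $\Gamma_a$ or $\Gamma_b$ is still unpebbled. The pebbles therefore form a partial isomorphism, and her invariant holds again.
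\end{proof}

\section{CFI Staircase: The Exact Depth}

Let $B=K_n$ with $n$ large, and put
\[
k=n-3,\qquad q=|\Gamma_i|=2^{n-2},\qquad r=(n-1)q/2=(k+2)2^k,\qquad\bar A=A-\tfrac12.
\]
The base vertices are $[k]=\{1,\dots,k\}$ and three \emph{core} vertices $\alpha,\beta,\gamma$. We write $\|\cdot\|$ for the maximum norm and its operator norm. For every $\eta$, orthogonality gives
\begin{equation}\label{eq:deg}
\sum_xA(u,x)=r,\qquad\sum_xA(u,x)A(v,x)=\frac r2-\frac q4\quad\text{if }\pi(u)\ne\pi(v).
\end{equation}
Note that one gadget has $O(r/n)$ vertices.

Let $w_i$ be the all-ones vertex of $\Gamma_i$, and let $S=\{w_1,\dots,w_k\}$. For $\sigma\in\{0,\pm1\}$, let $\eta^\sigma$ equal $-1$ inside $[k]$, $+1$ between $[k]$ and the core, and $\sigma$ on the three core edges. The theorem will reduce to separating the two cards
\[
X_\sigma=G_{\eta^\sigma}\setminus S,\qquad\sigma=\pm1.
\]
We first locate their smallest values, and then express the difference of these values as a $k$-th finite difference. Finally, we show that this finite difference is governed by a square-root singularity, which prevents it from vanishing.

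\subsection{Contraction Lemma}

For $\theta\in\mathbb C^k$, give $w_i$ the weight $\mu_{w_i}=1-\theta_i$ and every other vertex the weight $1$. Thus $\theta=\one$ deletes $S$. For a function $f$ on ordered pairs from distinct gadgets, define
\[
(Mf)(u,v)=\frac1r\sum_xA(u,x)\bar A(v,x)f(u,x),\qquad Lf=Mf+(Mf)^{\mathsf T}.
\]

\begin{lemma}[Contraction]\label{lem:contr}
There is a constant $c_0>0$ such that the following holds for large $n$ and all $\eta$. For $\|\theta\|_1<c_0r$, the iteration from $d\equiv1$ converges to a fixed point $d(\theta)$ that is holomorphic in $\theta$ and satisfies $|s_u/r-1|\le\frac12$ and
\[
\|d(\theta)-1\|=O(1/n+\|\theta\|_1/r).
\]
Moreover $\|(1-L)^{-1}\|=O(1)$, and near $d\equiv1$ the Jacobian of $F$ is $L+O(1/n+\|\theta\|_1/r+\|d-1\|)$.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/n+\|\theta\|_1/r+\|d-1\|$. By \eqref{eq:deg}, each $s_u$ and the numerator of \eqref{eq:F} equal $r(1+O(\varepsilon))$. For small $\varepsilon$ it follows that $F$ is holomorphic and $F(d)=1+O(\varepsilon)$, and differentiation gives the stated Jacobian.

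Clearly $\|M\|\le\frac12$. The coefficient of $f(u,y)$ in $(M^2f)(u,v)$ is
\[
r^{-2}A(u,y)\sum_xA(u,x)\bar A(v,x)\bar A(x,y).
\]
If $\pi(y)\ne\pi(v)$, orthogonality removes all gadgets from this sum except those of $u,v,y$, so the sum is $O(q)$. For the $q$ remaining vertices $y$ it is $O(r)$. Hence $\|M^2\|=O(1/n)$. From $MLf=M^2f+M(Mf)^{\mathsf T}$ we get $\|L^2\|\le\frac12+O(1/n)\le\frac9{16}$.

Therefore $L$ has norm at most $\frac34$ for the norm $\|f\|+\frac43\|Lf\|$, which is within a factor $\frac73$ of $\|f\|$. This bounds $(1-L)^{-1}$. If $c_0$ is small and $n$ is large, then in this norm $F$ is a $\frac45$-contraction of a small fixed ball about $1$ into itself. The iterates converge uniformly in $\theta$, so their limit is holomorphic. Its distance from $1$ is $O(\|F(1)-1\|)$.
\end{proof}

We record a consequence of Cauchy's estimates. If a holomorphic function is $O(1)$ on $\|\theta\|_1<c_0r$, then for $m=1,2$,
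\begin{equation}\label{eq:taylor}
\begin{gathered}
\text{its Taylor coefficients of degree $m$ at $0$ are $O(r^{-m})$, and}\\
\text{its Taylor polynomial of degree $m$ has error $O((n/r)^{m+1})$ at $\theta=\one$.}
\end{gathered}
\end{equation}
For the second statement, restrict the function to the line through $\one$.

Write $d^\sigma$ for the fixed point $d(\one)$ with $\eta=\eta^\sigma$. For $\sigma=\pm1$, its values on the edges of $X_\sigma$ form $\fp(X_\sigma)$.

\subsection{Light Edge Lemma}

Call an edge of $X_\sigma$ \emph{light} if both ends are adjacent to every $w_i$. Its ends lie in core gadgets and have their first $k$ coordinates equal to $1$. Each of $X_+$ and $X_-$ has six light edges.

\begin{lemma}[Light Edges]\label{lem:light}
For large $n$, the smallest entry of $\fp(X_\sigma)$ is attained on a light edge.
\end{lemma}

\begin{proof}
By \eqref{eq:deg}, $d(0)$ is constant. With $g_i=\partial_{\theta_i}d(0)$, estimate \eqref{eq:taylor} gives
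\begin{equation}\label{eq:first}
d^\sigma=d(0)+\sum_ig_i+O(n^2/r^2).
\end{equation}
Fix $i$ and write $\hat x=A(x,w_i)$. Differentiating the fixed-point equation gives
\[
rg_i=(1-L)^{-1}b+O(1/n),\qquad b(u,v)=\tfrac12(\hat u+\hat v)-2\hat u\hat v.
\]
Let $J(v)\in[-1,1]$ be the mean of the coordinates of $v$ if $v\in\Gamma_i$, and let $J(v)=0$ otherwise. By orthogonality,
\[
\frac1r\sum_xA(u,x)\bar A(v,x)=O(1/n),\qquad
\frac1r\sum_xA(u,x)\bar A(v,x)\hat x=\tfrac14J(v)+O(1/n).
\]
Hence
\[
(Lb)(u,v)=\tfrac14(\tfrac12-2\hat u)J(v)+\tfrac14(\tfrac12-2\hat v)J(u)+O(1/n).
\]
Apply $M$ once more. The first term gives $O(1/n)$ because $J$ is supported on one gadget. The second gives $O(1/n)$ by the two sums above, since $J(u)J(v)=0$. Thus $L^2b=O(1/n)$ and $rg_i=b+Lb+O(1/n)$.

Let $uv$ be an edge. If $u,v,w_i$ form a triangle, then $J(u)=J(v)=0$ and $rg_i(u,v)=-1+O(1/n)$. Otherwise $b(u,v)\ge0$, and $rg_i(u,v)\ge-\frac38-O(1/n)$.

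In the triangle case, $g_i(u,v)$ has one exact value $g_*$, independent of $u,v,i$. The reason is that $G_{\eta^\sigma}$ is transitive on ordered triangles. Indeed, rename the gadgets of a triangle as $1,2,3$ and switch there to make its vertices all-ones. Switchings at the other base vertices then make every sign $+1$, except possibly $\eta_{45}$, which is determined by the product of the signs. So all ordered triangles have the same normal form.

Consequently $\sum_ig_i$ equals $kg_*$ on light edges and is at least $kg_*+1/(2r)$ on all other edges. This gap exceeds the error in \eqref{eq:first}.
\end{proof}

\subsection{Reduction to a Finite Difference}

The averaged fixed point $d^0$ depends on a vertex of a core gadget only through that gadget and its first $k$ coordinates. It is invariant under permutations of $[k]$ and of the core. For $u,x$ in core gadgets, define
\[
\chi(x)=x_1\cdots x_k,\qquad D(u)=\sum_{x\in\Gamma_l}\chi(x)\,d^0_{ux},
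\]
where $l$ is either core vertex other than $\pi(u)$. Let $u_*$ be the all-ones vertex of $\Gamma_\alpha$. Let $d_*$ be the common value of $d^0$ on the light edges of $X_+$ and $X_-$.

\begin{lemma}[Twist Response]\label{lem:twist}
For $\sigma=\pm1$ we have $\|d^\sigma-d^0\|=O(\|D\|/r)$. On each light edge of $X_\sigma$,
\[
d^\sigma=d_*+\frac{\sigma D(u_*)}{2r}+O\Bigl(\frac{\|D\|}{nr}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $F_\sigma$ be the update for $\eta^\sigma$ at $\theta=\one$, and put $R=F_\sigma(d^0)-d^0$. Expand as in Lemma~\ref{lem:avg}, with $Z$ the core triangle. Terms linear in $\sigma$ sum to zero. A quadratic term occurs only when $u,v,x$ lie in the three different core gadgets. Since $x_\alpha x_\beta=\chi(x)$ on $\Gamma_\gamma$, we obtain
\[
R_{uv}=\frac{u_\gamma v_\gamma\,(D(u)+D(v))}{4\sqrt{s_us_v}}\qquad(u\in\Gamma_\alpha,\ v\in\Gamma_\beta).
\]
The other core pairs are symmetric, and $R$ vanishes elsewhere. Thus $\|R\|=O(\|D\|/r)$. Each function $R(u,\cdot)$ is supported on two gadgets, so $\|LR\|=O(\|R\|/n)$.

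By Lemma~\ref{lem:contr}, the difference $f=d^\sigma-d^0$ satisfies
\[
f=R+F_\sigma(d^\sigma)-F_\sigma(d^0)=R+Lf+O(\|f\|/n).
\]
Inverting $1-L$ gives first $\|f\|=O(\|R\|)$ and then $f=R+O(\|R\|/n)$. On a light edge between $\Gamma_\alpha$ and $\Gamma_\beta$ we have $u_\gamma v_\gamma=u_\beta v_\alpha=\sigma$ and $D(u)=D(v)=D(u_*)$. Finally, $\sqrt{s_us_v}=r(1+O(1/n))$.
\end{proof}

It remains to show that $D(u_*)\ne0$ and $\|D\|=O(|D(u_*)|)$.

\subsection{Limit Equation}

In this subsection $\eta=\eta^0$, $d=d^0$, and $\xi_y=\sqrt{s_y/r}=1+O(1/n)$. For $0\le j\le k$, let $V_j$ be the set of $x\in\Gamma_\gamma$ with exactly $j$ ones among $x_1,\dots,x_k$. By symmetry, $\xi_x$ takes a single value $\xi^{(j)}$ on $V_j$. We extend the equations at such a vertex $x$ to complex values of $\tau=j/r$. On $\Omega=\{(\xi,\tau)\in\mathbb C^2:|\tau|<2|\xi|\}$, define
\[
P=\frac{1+\xi^2}{2\xi-\tau},\qquad
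\Psi=\frac{1+\xi^2-\tau}{2\xi}-\tau P,\qquad
\Theta=\frac{1+\xi^2-2\tau-\tau P}{2\xi}.
\]

\begin{lemma}[Limit Equation]\label{lem:limit}
There are functions $\Psi_n$ and $\Theta_{n,u}$, for $u\in\Gamma_\alpha$, with the following properties.
\begin{enumerate}
\item[(a)] Near any compact subset of $\Omega$, for large $n$, they are holomorphic, real at real points, and bounded uniformly in $n$ and $u$. Locally uniformly, $\Psi_n\to\Psi$ and $\Theta_{n,u_*}\to\Theta$.
\item[(b)] For $0\le j\le k$ we have $(\xi^{(j)})^2=\Psi_n(\xi^{(j)},j/r)$, and the mean of $d_{ux}$ over $x\in V_j$ is $\Theta_{n,u}(\xi^{(j)},j/r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ range over a compact subset of $\mathbb C\setminus\{0\}$; constants may depend on this set. All functions of a vertex are defined on $Y=V\setminus\Gamma_\gamma$, and gadget indices $l,l'$ differ from $\gamma$. We use the convention $z_l=1$ for $z\in\Gamma_l$. Put
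\[
\omega(y)=(\xi\xi_y-2/r)^{-1}=1/\xi+O(1/n),\qquad\nu=(1+\xi^2)/2.
\]

\textit{Step 1 (the equations at one vertex).}
For $x\in\Gamma_\gamma$ set $t_0=1$ and $t_i=(1+x_i)/2$ for $i\in[k]$. Then $A(x,\cdot)=\sum_{i=0}^kt_ia_i$, with the following functions $a_i$. For $i\ge1$, $a_i(z)$ is $z_\gamma$ on $\Gamma_i$ and zero elsewhere. The function $a_0(z)$ is $(1-z_\gamma)/2$ on $\Gamma_1,\dots,\Gamma_k$ and $\frac12$ on $\Gamma_\alpha,\Gamma_\beta$; note that it vanishes on $S$. For $0\le i\le k$, with sums over $z\in Y\setminus S$, define
\begin{gather*}
p_i(y)=\frac1r\sum_za_i(z)A(y,z)d_{yz}+\one_{i=0}\Bigl(\frac{\xi^2}2+\frac3r\Bigr),\\
(T_if)(y)=\frac1r\sum_za_i(z)\bar A(y,z)\omega(z)f(z),\qquad
\lambda_if=\frac1r\sum_za_i(z)\omega(z)f(z).
\end{gather*}
For $\xi=\xi_x$ and $h(y)=d_{xy}/\omega(y)$, the fixed-point equations give
\begin{equation}\label{eq:probe}
h=\sum_{i=0}^kt_i(p_i+T_ih),\qquad\xi^2=\frac2r+\sum_{i=0}^kt_i\lambda_ih.
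\end{equation}
The second equation is the definition of $s_x$. For the first, write $A(y,z)=\frac12+\bar A(y,z)$ in the terms containing $d_{xz}$, and use the second. We will solve the first equation for all $\xi$ and all $t\in\{0,1\}^k$.

For $j\in[k]$ and a vector $c$ indexed by gadgets, put
\[
\Lambda_{jl}f=\sum_{z\in\Gamma_j\setminus\{w_j\}}z_\gamma z_l\,\omega(z)f(z),\qquad
(U_jc)(y)=c_{\pi(y)}\bar A(y,w_j).
\]
Since $\bar A(y,z)=\bar A(y,w_j)z_{\pi(y)}$ for $z\in\Gamma_j$, we have
\begin{equation}\label{eq:Tj}
rT_jf=U_j\bigl((\Lambda_{jl}f)_l\bigr),\qquad r\lambda_jf=\Lambda_{jj}f.
\end{equation}

\textit{Step 2 (cancellation within a gadget).}
Let $\varphi(z,z')$ be a product of some of the three factors $\omega(z)$, $\omega(z')$ and $A(z,z')d_{zz'}$. Let $\psi$ and $\psi'$ be products of at most two coordinates other than the $\gamma$-coordinate. We claim that, for distinct $i,j\in[k]$,
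\begin{equation}\label{eq:char}
\begin{aligned}
\sum_{z\in\Gamma_j}z_\gamma\psi(z)\varphi(z,z')&=O(1/n)\qquad(z'\in Y\setminus\Gamma_j),\\
\sum_{z\in\Gamma_j}\sum_{z'\in\Gamma_i}z_\gamma\psi(z)\,z'_\gamma\psi'(z')\,\varphi(z,z')&=O(1/n).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:contr}, $\varphi$ is the value at $\theta=\one$ of a bounded holomorphic function of $\theta$. Replace it by its quadratic Taylor polynomial. By \eqref{eq:taylor}, this changes either sum by $O(q^2n^3/r^3)=O(1/q)$.

The coefficient of a monomial with variable set $I\subseteq[k]$ is invariant under flipping any triangle disjoint from $I$, since that flip preserves the weights whenever $\theta$ is supported on $I$. Suppose $j\notin I$. Choose $l\in[k]$ outside $I\cup\{j,\pi(z')\}$ and not occurring in $\psi$. Flipping $\{j,\gamma,l\}$ fixes $z'$ and negates $z_\gamma\psi(z)$, so the monomial contributes zero. Only monomials containing $\theta_j$ remain in the first sum, and they contribute $O(q/r+qn/r^2)$. In the second sum the same argument applies to $i$, so only $\theta_i\theta_j$ remains, contributing $O(q^2/r^2)$. This proves \eqref{eq:char}.

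Omitting $w_j$ from the first sum therefore leaves $-\varphi(w_j,z')+O(1/n)$. For all $i,j\in[k]$ we deduce
\begin{equation}\label{eq:mom}
\begin{aligned}
p_0&=\nu+O(1/n),&\Lambda_{jl}p_0&=-\nu/\xi+O(1/n),\\
rp_i&=-A(\cdot,w_i)+O(1/n),\quad&\Lambda_{jl}(rp_i)&=O(1/n),\\
&&\Lambda_{jl}U_ic&=c_j/(2\xi)+O(\|c\|/n).
\end{aligned}
\end{equation}
Here the value of $p_0$ follows from orthogonality and $d=1+O(1/n)$. The estimates for $\Lambda_{jl}p_0$ and $rp_i$ follow from the first sum in \eqref{eq:char}, applied term by term in the case of $p_0$. For $\Lambda_{jl}(rp_i)$ with $i\ne j$, remove from the double sum the row $z=w_j$ and the column $z'=w_i$. Each is $O(1/n)$, and their common term is zero because $A(w_j,w_i)=0$. For $i=j$, the function $p_i$ vanishes on $\Gamma_j$. The last line uses $\bar A(z,w_i)=-z_i/2$ on $\Gamma_j$.

\textit{Step 3 (inverting $1-T_0$).}
Define
\[
\langle f\rangle_l=\frac1r\sum_{l'}\Bigl|\sum_{z\in\Gamma_{l'}}a_0(z)z_l\,\omega(z)f(z)\Bigr|
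=O\Bigl(\frac1r\sum_{z\in Y}|f(z)|\Bigr).
\]
On $\Gamma_l$, the function $T_0f$ is a linear combination of the coordinates $y_{l'}$, whose coefficients have absolute sum at most $\langle f\rangle_l$. By \eqref{eq:char}, $\Lambda_{jl}$ is $O(1)$ on each such coordinate. Hence
\begin{equation}\label{eq:T0}
|T_0f|\le\langle f\rangle_l\ \text{ on }\Gamma_l,\qquad\Lambda_{jl}T_0f=O(\langle f\rangle_j).
\end{equation}
Orthogonality and $\omega=1/\xi+O(1/n)$ give
\[
\langle1\rangle_l=O(1/n),\qquad
\bigl\langle c_{\pi(\cdot)}\bar A(\cdot,z')\bigr\rangle_l=O(\|c\|/n)\quad(z'\in Y,\ l\ne\pi(z')).
\]
Thus $T_0\bar A(\cdot,z')$ is $O(1)$ on the gadget of $z'$ and $O(1/n)$ elsewhere. Summing over $z'$ gives $\|T_0^2\|=O(1/n)$. As $\|T_0\|=O(1)$, the inverse $Q=(1-T_0)^{-1}$ exists and has norm $O(1)$.

Suppose that $\|f\|=O(1)$ and $\langle f\rangle_l=O(1/n)$ for all $l\ne i$. This holds for $f=rp_i$, for $f=U_ic$ with $\|c\|\le1$, and for $f=p_0$ with any $i$. By \eqref{eq:T0}, $T_0f$ is $O(1)$ on $\Gamma_i$ and $O(1/n)$ elsewhere. The same is then true of $Qf-f=T_0f+QT_0^2f$. It follows that $\langle Qf\rangle_l=O(1/n)$ for $l\ne i$. Applying \eqref{eq:T0} to $Qf-f=T_0Qf$, we conclude that
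\begin{equation}\label{eq:Q}
\lambda_0(Qf-f),\quad(Qf-f)|_{\Gamma_\alpha},\quad\Lambda_{jl}(Qf-f)\ \ (j\ne i)\qquad\text{are all }O(1/n),
\end{equation}
and that $\Lambda_{il}(Qf-f)=O(1)$.

\textit{Step 4 (expansion in words).}
For $i,j\ge1$, \eqref{eq:Tj} shows that $T_if=U_ic$ with $\|c\|=O(\|f\|/n)$, and Steps 2 and 3 give $\|T_jQU_ic\|=O(\|c\|/r)$. The square of $Q\sum_{i\ge1}t_iT_i$ therefore has norm $O(n/r)$. So the first equation in \eqref{eq:probe} has a unique solution, given by the Neumann series
\[
h=\sum_Wr^{-|W|}t_W\,Qf_W.
\]
Here $W$ runs over the words in the alphabet $[k]$, $t_W$ is the product of the corresponding $t_i$, and
\[
f_\emptyset=p_0,\qquad f_i=rp_i+rT_iQp_0,\qquad f_{Wj}=rT_jQf_W\quad(W\ne\emptyset).
\]
If $W$ ends in $i$, then $f_W=U_ic^W+\one_{|W|=1}\,rp_i$, where $c^W$ is the vector from \eqref{eq:Tj}. By \eqref{eq:mom} and \eqref{eq:Q},
\[
c^i_l=-\frac\nu\xi+O(1/n),\qquad
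c^{Wj}_l=\frac{c^W_j}{2\xi}+O\Bigl(\frac{\|c^W\|+\one_{|W|=1}}n\Bigr)\quad(j\ne i),
\]
while $\|c^{Wi}\|=O(\|c^W\|+\one_{|W|=1})$. In particular, for a word of $m$ distinct letters, with $m\ge1$ fixed, every entry of $c^W$ is $-P_m+O(1/n)$, where $P_m=(1+\xi^2)(2\xi)^{-m}$.

Insert the series into the two quantities
\begin{equation}\label{eq:out}
\frac2r+\sum_{i=0}^kt_i\lambda_ih\qquad\text{and}\qquad\omega(u)h(u)\quad(u\in\Gamma_\alpha).
\end{equation}
For a word $W$ ending in $i$, the coefficients of $r^{-|W|}t_W$ are $\lambda_0Qf_W+c^W_i$ and $\omega(u)(Qf_W)(u)$. Orthogonality gives $\lambda_01=1/\xi+O(1/n)$ and $\lambda_0U_ic=O(\|c\|/n)$. Also $A(u_*,w_i)=1$. So for $u=u_*$ and words of $m$ distinct letters, the two coefficients converge, uniformly in the word and in $\xi$. For $m=0$ both limits are $\nu/\xi$, and for $m\ge1$ they are
\[
-P_m-\frac{\one_{m=1}}{2\xi}\qquad\text{and}\qquad-\frac{P_m}{2\xi}-\frac{\one_{m=1}}\xi.
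\]
Since $\sum_{m\ge1}P_m\tau^m=\tau P$, these limits are the coefficients of $\tau^m$ in $\Psi$ and $\Theta$.

The recursion also gives a bound valid for all words and all $u$. There is a constant $C$ such that, with $\kappa=1/(2|\xi|)+C/n$, a word with $m$ different letters and length $m+\ell$ has both coefficients bounded by $C^{\ell+1}\kappa^m$. This is because at least $m-1$ of its steps change the letter.

\textit{Step 5 (interpolation).}
Since $t_i^2=t_i$, we may group the words by their set $I$ of letters. If $|I|=m$, there are $m!$ such words of length $m$. There are at most $m!\binom{m+\ell}\ell m^\ell\le m!\,n^{2\ell}$ of length $m+\ell$. Write the total coefficient of $\prod_{i\in I}t_i$ in the first quantity of \eqref{eq:out} as $m!\,r^{-m}\Psi_{n,I}(\xi)$. The words with $\ell\ge1$ contribute $O(\kappa^mn^2/r)$ to $\Psi_{n,I}$. Let $\Psi_{n,m}$ be the mean of $\Psi_{n,I}$ over $|I|=m$, and set
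\[
\Psi_n(\xi,\tau)=\sum_{m=0}^k\Psi_{n,m}(\xi)\prod_{\ell=0}^{m-1}\Bigl(\tau-\frac\ell r\Bigr).
\]
Define $\Theta_{n,u}$ in the same way from the second quantity.

The $m$-th term of either sum is $O(\kappa^m(|\tau|+k/r)^m)$. On a compact subset of $\Omega$, this is dominated by a fixed convergent geometric series for large $n$. The limits found in Step 4 now give (a). At $\tau=j/r$ the product equals $m!\,r^{-m}\binom jm$. Hence $\Psi_n(\xi,j/r)$ and $\Theta_{n,u}(\xi,j/r)$ are the means of the quantities \eqref{eq:out} over the vectors $t$ with $j$ ones. Taking $\xi=\xi^{(j)}$ in \eqref{eq:probe} gives (b).
\end{proof}

\subsection{Nonvanishing Lemma}

Put $E=\xi^2-\Psi$. The next two proofs use the standard singularity analysis of positive implicit equations \cite[Chapter VI and Section VII.4]{fs}. We give the details because our equation varies with $n$.

\begin{lemma}[Dominant Branch Point]\label{lem:branch}
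There are $\rho\in(0,\frac12)$ and a solution $\xi(\tau)$ of $E=0$ that is continuous on $|\tau|\le\rho$, holomorphic inside, has $\xi(0)=1$, and has its graph in $\Omega$. On this graph $E_\xi$ vanishes exactly at $(\xi_c,\rho)$, where $\xi_c=\xi(\rho)$ is real. At that point $E_\tau$, $E_{\xi\xi}$ and $\Theta_\xi$ are positive.
\end{lemma}

\begin{proof}
Clearing denominators turns $E=0$ into
\[
\tau^2-(\xi^2+4\xi+1)\tau+2\xi+2\xi^3-4\xi^4=0.
\]
For real $\xi$, the smaller root is
\[
\tau_-(\xi)=\tfrac12\Bigl(\xi^2+4\xi+1-\sqrt{(17\xi^2+1)(\xi^2+1)}\Bigr).
\]
At $\tau=\frac12$ the quadratic equals $-\frac14-\xi^2(\frac12-2\xi+4\xi^2)<0$, so $\tau_-<\frac12$. Also $\tau_-(1)=0$, $\tau_-'(1)=-\frac43$ and $\tau_-(\frac14)<0.3<\tau_-(\frac12)$. Hence $\tau_-'$ has a largest zero $\xi_c$ in $(\frac14,1)$. Put $\rho=\tau_-(\xi_c)$, so that $0<\rho<\frac12<2\xi_c$. (Numerically, $\xi_c\approx0.462$ and $\rho\approx0.346$.) The inverse $\xi(\tau)$ of $\tau_-$ on $[\xi_c,1]$ is analytic on $[0,\rho)$, and its derivative is unbounded at $\rho$.

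Substitute $s=1-\xi^2$ and $v=s-\frac32\tau$. Direct expansion gives $\xi E=\Phi(\tau,v)-v$, where
\[
\Phi=\frac{s(\tau+6v)}{16}+\Bigl((1-s)^{3/2}-1+\frac32s-\frac38s^2\Bigr)+\frac{\tau^2}2\cdot\frac{\xi+1/\xi}{2-\tau/\xi}.
\]
The bracket has nonnegative coefficients as a series in $s$. So do $1/\xi=(1-s)^{-1/2}$ and $\xi+1/\xi=2\cosh(-\frac12\log(1-s))$. Thus $\Phi$ is a series in $\tau$ and $v$ with nonnegative coefficients and no terms of degree below two. It converges absolutely when $|v|+\frac32|\tau|<1-|\tau|^2/4$.

The solution $v(\tau)$ of $v=\Phi(\tau,v)$ with $v(0)=0$ therefore has nonnegative coefficients. By Pringsheim's theorem, such a series is singular at the positive point of its circle of convergence, so its radius is $\rho$. It converges at $\rho$ by monotonicity. For $|\tau|\le\rho$ we obtain
\[
|s|\le|v|+\tfrac32|\tau|\le1-\xi_c^2<1-\rho^2/4.
\]
Hence $\xi=\sqrt{1-s}$ extends to the closed disc, where $|\xi|\ge\xi_c>|\tau|/2$.

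On the graph, $E_\xi=2(1-\Phi_v)$. This vanishes at $\tau=\rho$ because $\tau_-'(\xi_c)=0$. The series $\Phi_v(\tau,v(\tau))$ has nonnegative coefficients and a positive linear coefficient. So it takes the value $1$ at no other point of the closed disc. At $(\xi_c,\rho)$ we have $E_\tau=\Phi_\tau/\xi_c>0$ and $E_{\xi\xi}=4\xi_c\Phi_{vv}>0$. Finally, the identity
\[
\Theta=\xi-\frac14+\frac{1-2\tau}{2\xi}-\frac{1-\tau}{4\xi^2}-\frac E{2\xi}
\]
gives $\Theta_\xi(\xi_c,\rho)=1+\bigl((1-\rho)-(1-2\rho)\xi_c\bigr)/(2\xi_c^3)>0$.
\end{proof}

\begin{lemma}[Nonvanishing]\label{lem:nonzero}
For large $n$ we have $D(u_*)\ne0$ and $\|D\|=O(|D(u_*)|)$. Moreover,
\[
|D(u_*)|=k!\,(\rho r)^{-k}\mathrm e^{o(k)}.
\]
\end{lemma}

\begin{proof}
\textit{Step 1 (the branch point persists).}
Put $E_n=\xi^2-\Psi_n$, so that $E_n\to E$ locally uniformly on $\Omega$. Since $E_\tau(\xi_c,\rho)\ne0$, the zeros of $E_n$ in a fixed neighbourhood of this point form a graph $\tau=\tau_n(\xi)$, with $\tau_n\to\tau_-$. We have $\tau_-''(\xi_c)=-E_{\xi\xi}/E_\tau<0$. So $\tau_n$ has a unique nearby critical point, which tends to $\xi_c$, and its critical value $\rho_n$ tends to $\rho$. Both are real, by uniqueness and conjugation.

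Write $\rho_n-\tau_n(\xi)=\zeta^2$, where $\zeta$ is a local coordinate with positive derivative at the critical point. Its inverse $\xi=\phi_n(\zeta)$ converges uniformly on a fixed disc to a function $\phi$ with $\phi'(0)>0$. Thus $\phi_n(\sqrt{\rho_n-\tau})$ solves $E_n=0$ on a fixed disc about $\rho$, slit along $[\rho_n,\infty)$. Its limit is the branch $\xi(\tau)$.

On the part of $|\tau|\le\rho$ outside a smaller disc about $\rho$, the root $\xi(\tau)$ is simple. By compactness and Rouch\'e's theorem, $E_n$ has a unique nearby root on a fixed neighbourhood of that part, and this root is holomorphic in $\tau$. By uniqueness the two solutions agree on the overlap. For some fixed $\delta>0$ we obtain a holomorphic solution $\xi_n(\tau)$ on
\[
\{|\tau|<\rho+2\delta\}\setminus[\rho_n,\infty),
\]
whose graph stays in a fixed compact subset of $\Omega$. Since $\xi^{(j)}=1+O(1/n)$ and $j/r=o(1)$, Lemma~\ref{lem:limit}(b) and uniqueness near $(1,0)$ give $\xi_n(j/r)=\xi^{(j)}$ for $0\le j\le k$.

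\textit{Step 2 (the finite difference).}
For $u\in\Gamma_\alpha$, put $g(\tau)=\Theta_{n,u}(\xi_n(\tau),\tau)$. This function is bounded uniformly in $n$ and $u$. We have $|V_j|=2\binom kj$ and $\chi=(-1)^{k-j}$ on $V_j$. By Lemma~\ref{lem:limit}(b) and the residue theorem,
\[
D(u)=2\sum_{j=0}^k(-1)^{k-j}\binom kjg(j/r)
=\frac{2\,k!}{r^k}\cdot\frac1{2\pi\mathrm i}\oint\frac{g(\tau)\,d\tau}{\prod_{j=0}^k(\tau-j/r)}.
\]
Take the contour to consist of the circle $|\tau|=\rho+\delta$ and both sides of the slit. On it, the denominator is $\tau^{k+1}(1+O(k^2/r))$. The circle contributes $O((\rho+\delta)^{-k})$ to the integral.

Near $\rho_n$, the function $g$ is a uniformly bounded holomorphic function of $\sqrt{\rho_n-\tau}$, with linear coefficient
\[
b_{n,u}=\phi_n'(0)\,\partial_\xi\Theta_{n,u}(\phi_n(0),\rho_n).
\]
At $\tau=\rho_n+y$, its value above the slit minus its value below is $-2\mathrm i\,b_{n,u}\sqrt y+O(y^{3/2})$. Including the factor $1/(2\pi\mathrm i)$, the slit therefore contributes
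\[
-\frac1\pi\int_0^{\rho+\delta-\rho_n}\frac{(b_{n,u}+o(1))\sqrt y+O(y^{3/2})}{(\rho_n+y)^{k+1}}\,dy
=-(b_{n,u}+o(1))\,\frac{\rho_n^{1/2-k}}{2\sqrt\pi\,k^{3/2}},
\]
by the substitution $y=\rho_ny'/k$. The circle is negligible in comparison. Uniformly in $u$,
\[
D(u)=-(b_{n,u}+o(1))\,\frac{k!\,\rho_n^{1/2-k}}{\sqrt\pi\,k^{3/2}\,r^k}.
\]
The numbers $b_{n,u}$ are uniformly bounded, and $b_{n,u_*}\to\phi'(0)\Theta_\xi(\xi_c,\rho)>0$. As the three core gadgets are symmetric, all claims follow.
\end{proof}

\subsection{Exact Staircase Theorem}

\begin{theorem}[Exact Staircase]\label{thm:main}
For every $n\ge3$, no depth below $n-3$ distinguishes $\CFI(K_n)$ from $\CFI'(K_n)$. For all sufficiently large $n$,
\[
\depth(K_n)=n-3.
\]
More precisely, the following hold for $k=n-3\to\infty$.
\begin{enumerate}
\item[(a)] Each of the two $\Delta^k$-DRESS fingerprints has a unique shortest vector, up to repetition. The smallest entries of these two vectors differ by
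\[
2^{-k^2}\bigl(2\mathrm e\rho+o(1)\bigr)^{-k}.
\]
\item[(b)] The vectors of the two fingerprints can be paired so that paired vectors have equal length and differ by at most $2^{-k^2+O(k)}$ in every entry.
\end{enumerate}
\end{theorem}

\begin{proof}
The first sentence is Theorem~\ref{thm:general}, since $\del(K_n)=n-3$. The value of the depth then follows from (a) or, more directly, from its proof. We make one convention in (a): the common part of the two fingerprints is removed first. Here the \emph{common part} is the contribution of the $k$-sets that meet fewer than $k$ gadgets, which is the same for both graphs by Lemma~\ref{lem:avg}. Each remaining set has one vertex in each of $k$ gadgets.

(a) Both graphs are $r$-regular. A card $G\setminus S'$ has $|E(G)|-kr+|E(G[S'])|$ edges, so the shortest vectors come from the independent sets $S'$. Such sets exist among the remaining ones, since the coordinates between the $k$ chosen gadgets can be prescribed freely.

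Given such a set, rename its gadgets as $[k]$ and switch there to make its vertices all-ones. Independence means that all signs inside $[k]$ are now $-1$. Switching at the core vertices makes all signs between $[k]$ and the core $+1$, and then makes the three core signs equal to one value $\sigma$. The product of all signs is $\sigma(-1)^{\binom k2}$. Hence all these cards of one graph are isomorphic to $X_+$, and all those of the other to $X_-$.

By Lemmas~\ref{lem:light}, \ref{lem:twist} and~\ref{lem:nonzero},
\[
\min\fp(X_+)-\min\fp(X_-)=\bigl(1+O(1/n)\bigr)\frac{D(u_*)}r\ne0.
\]
So the two fingerprints differ. The stated size of the difference follows from $r=(k+2)2^k$ and Stirling's formula.

(b) The common part is paired exactly. For each choice of $k$ gadgets, place the twist on a core edge and pair each remaining set with itself. The normalization above gives the same signs inside $[k]$ in both graphs, now not necessarily all $-1$, and opposite values of $\sigma$. The proof of the first claim of Lemma~\ref{lem:twist} does not depend on the signs inside $[k]$. As in Lemma~\ref{lem:avg}, the averaged fixed point $d^0$ has the same multiset of values on the edges of both cards. The sorted vectors therefore differ by $O(\|D\|/r)$.

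For $u\in\Gamma_\alpha$, regard $D(u)$ as a function of $\theta$. It is holomorphic and $O(q)$ on the polydisc $|\theta_i|<c_0r/k$. It vanishes whenever some $\theta_i=0$, since flipping $\{i,\beta,\gamma\}$ then preserves the weights, fixes $u$, and negates $\chi$ on $\Gamma_\gamma$. Schwarz's lemma in each variable gives
\[
|D(u)|=O\bigl(q\,(k/(c_0r))^k\bigr)\le2^{-k^2+O(k)}\qquad\text{at }\theta=\one.\qedhere
\]
\end{proof}

Table~\ref{tab:depth} collects the bounds. Its last row uses the fact that a connected cubic graph on $n$ vertices has cycle rank $n/2+1$, which one deletion lowers by at most two.

\begin{table}[h]
\centering
\caption{Proved bounds on the least distinguishing depth.}
\label{tab:depth}
\begin{tabular}{@{}lcc@{}}
\toprule
Pair & Lower bound & Upper bound\\
\midrule
CFI pair over $K_n$, $n$ sufficiently large & $n-3$ & $n-3$\\
CFI pair over $K_n$, every $n\ge3$ & $n-3$ & $n$\\
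CFI pair over any base graph $B$ & $\del(B)$ & $|V(B)|$\\
Original construction over $K_n$ & $n-2$ & $n^2$\\
Original construction over a cubic graph of order $n$ & $(n+2)/4$ & $4n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\paragraph{Subgraph GNNs and fixed pebbles.}
The view of a deleted vertex as a pebble appears in \cite{source}. Such a pebble cannot be moved, and the cost of this restriction is known in related settings. Qian et al.\ \cite{qian} bound subgraph networks by levels of the WL hierarchy. Rattan and Seppelt \cite{rs} show that one individualization followed by $1$-WL is strictly weaker than $2$-WL. Ra{\ss}mann, Schindling and Schweitzer \cite{rss} study non-reusable pebbles in general. Theorem~\ref{thm:wl} follows the same line of thought. Game arguments cannot exclude numerical coincidences in a fixed iteration, which is why Theorem~\ref{thm:main} needs analysis.

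\paragraph{Numerical precision.}
The experiments in \cite{dress} compare values with tolerance $10^{-6}$. By Theorem~\ref{thm:main}(b), matching vectors entry by entry within any fixed tolerance eventually fails to see the staircase. At depth $k$, such a comparison needs at least $k^2-O(k)$ bits.

\paragraph{Open questions.}
\begin{enumerate}
\item \textbf{Is $\depth(K_n)=n-3$ for every $n$?} The experiments support this for $n\le6$, and Theorem~\ref{thm:main} leaves finitely many cases.
\item \textbf{Is the lower bound exact for triangle-free base graphs?} If so, the depth for the original CFI construction is the feedback vertex number of the base graph.
\end{enumerate}

\section{Conclusion}

We have replaced the comparison with WL by a direct study of the DRESS fixed point, with two outcomes.
\begin{itemize}
\item \textbf{The staircase is exact for large $n$.} The CFI pair over $K_n$ always needs at least $n-3$ deletions. For large $n$ this many suffice, with a margin of $2^{-n^2+O(n)}$.
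\item \textbf{It does not extend to general graphs.} $\Delta^k$-DRESS lies strictly below $(k+2)$-WL, and even pairs that $2$-WL distinguishes can require a linear number of deletions.
\end{itemize}

\end{document}
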